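# Lagged diffusivity iteration with truncated inner relaxation: convergence on fine meshes without smallness conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lagged diffusivity iteration is studied for difference approximations of steady reaction diffusion problems on the unit cube of $\mathbb R^d$, $d\ge2$. The diffusivity lies between two positive constants, is locally Lipschitz in the unknown and may be arbitrarily rough in space. The reaction is differentiable and nondecreasing. The inner solver is a damped monotone relaxation, such as the Arithmetic Mean method. We prove that on fine meshes the iteration converges for data of any size, provided each outer step uses at most $\tau_0h^{-2}$ sweeps and at most twice as many as the preceding step. The constant $\tau_0$ depends on the damping and on bounds for the data and the starting vector, but not on the mesh size $h$. The total number of sweeps has the same order as for Poisson's equation. The order $h^{-2}$ is sharp: in a smooth example, a larger multiple of $h^{-2}$ sweeps, or exact inner solution, fails from almost every starting vector.

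**Key Words:** Nonlinear diffusion, lagged diffusivity, inexact iteration, Arithmetic Mean method, heat kernel estimates.

**AMS Classification:** 65H10, 65N06, 65N22.

## 1 Introduction

Steady diffusion problems whose diffusivity depends on the unknown lead, after discretization, to large systems

$$A(u)u+G(u)=0 .$$

The lagged diffusivity iteration freezes the matrix at the current iterate and treats the resulting weakly nonlinear system by an inner iteration.

Galligani [6], building on Meyer [12], proved convergence when the inner residuals tend to zero, the iterates and their difference quotients stay bounded, and

$$\Lambda^2\beta^2<2c_g\sigma_{\min}.\tag{1}$$

Here $\Lambda$ and $\sigma_{\min}$ are the Lipschitz constant and the lower bound of the diffusivity, $\beta$ bounds the difference quotients, and $c_g$ is the monotonicity constant of the reaction. Several of the test problems solved in [6] violate (1). Later analyses also restrict the data or the time step (see, e.g., [9], [11], [13]), and divergence for large sources is reported in [9].

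Global results are known for diffusivities depending on the gradient, where an energy is available (see, e.g., [7]). They are also known for nonlinear relaxation of M-functions, without lagging ([15, §13.5]). The present systems have in general neither structure.

We show that, on fine meshes, (1) and the assumptions on the iterates can be replaced by a *limit on the inner work*. Under conditions (i)–(iv) below, let the inner solver be a damped monotone relaxation. Suppose that the number of sweeps per outer step is at most $\tau_0h^{-2}$ and at most doubles from one step to the next. Then the error after $n$ sweeps in total is at most $C\exp(-\lambda h^2n)$ (Theorem 1). The constants depend on the damping and on bounds for the data and the starting vector, none of which has to be small. The limit on the inner work cannot be removed or raised in order (Theorem 2). Thus an accurate solution of the lagged systems can itself be the cause of failure.

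Using a few under-relaxed sweeps between coefficient updates is an old practice (see [16]), related to pseudo-time stepping (see [8]). We know of no earlier mesh-uniform convergence theorem for it without smallness conditions.

The proof encloses the iterates between solutions of perturbed problems. A lagged step does not preserve order. It does preserve the enclosure when the gap is bounded by a moderate multiple of its local means, and the inner sweeps regenerate this property.

## 2 Statement of the problem

In $R=(0,1)^d$, $d\ge2$, we consider

$$-\operatorname{div}(\sigma(\xi,u)\nabla u)+\operatorname{div}f(\xi,u)+g(\xi,u)=s(\xi),\qquad u=\varphi\ \text{ on }\partial R .\tag{2}$$

The following **Structure Conditions** hold uniformly in $\xi\in\bar R$.

- (i) $0<\sigma_{\min}\le\sigma\le\sigma_{\max}$, and $f$, $s$ and $g(\cdot,0)$ are bounded.
- (ii) $\sigma$ and $f$ are Lipschitz continuous in $u$ on bounded intervals.
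- (iii) $g$ is continuously differentiable in $u$, and $g_u$ is nonnegative and bounded on bounded intervals.
- (iv) $\varphi$ is bounded and Lipschitz continuous on $\mathbb R^d$.

No regularity in $\xi$ is required of $\sigma,f,g,s$. The term $f$ allows, for instance, a backward Euler step of any length for Richards' equation with gravity and nondegenerate conductivity.

Let $h=1/(N+1)$ and label the mesh point $hx$ by $x\in\mathbb Z^d$. The interior points form $\Omega=\{1,\dots,N\}^d$. We write $|x|=\sum|x_i|$, and $x\sim y$ if $|x-y|=1$. The mean of $w$ over $B(x,r)=\{y:|y-x|\le r\}$ is $[w]_{x,r}$. The set of edges with at least one end in $\Omega$ is $\mathcal E$. A *flux* is a function $q_{xy}=-q_{yx}$ on $\mathcal E$, and $Dq(x)=\sum_{y\sim x}q_{xy}$.

If $y$ follows $x$ in the $i$-th direction, set

$$\sigma_{xy}(u)=\sigma_{yx}(u)=\sigma(hy,u(y)),\qquad f_{xy}(u)=-f_{yx}(u)=f_i(hy,u(y)).$$

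For $x\in\Omega$ define

$$A(u)w(x)=\sum_{y\sim x}\sigma_{xy}(u)(w(x)-w(y)),\qquad G(u)(x)=h^2\big(g(hx,u(x))-s(hx)\big).$$

The difference system is

$$F(u)\equiv A(u)u+hDf(u)+G(u)=0\ \text{ in }\Omega,\qquad u(x)=\varphi(hx)\ \text{ outside }\Omega.\tag{3}$$

For $d=2$, $f=0$, $\varphi=0$ this is the scheme of [6], multiplied by $h^2$. Sections 3–5 apply equally to arithmetic or harmonic means on the edges.

Below, $A$ denotes any operator of the above form with edge coefficients $a_{xy}=a_{yx}\in[\sigma_{\min},\sigma_{\max}]$, and $A_\Omega$ is its matrix for zero boundary values. Inequalities between matrices are entrywise. Vectors on $\Omega$ are extended by zero.

**Definition 1.** Fix $0<\rho\le(2d\sigma_{\max}+1)^{-1}$. A matrix $S$ on $\Omega$ is a **relaxation** for $A$ if

$$S\ge\rho I,\qquad I-S(A_\Omega+\rho I)\ge0 .$$

This is a damped version of a weak regular splitting ([15, §2.4]). Symmetry is not required. The simplest example is $S=\rho I$.

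Given $u^{(\nu)}$, the lagged mapping is $F_\nu(v)=A(u^{(\nu)})v+hDf(u^{(\nu)})+G(v)$. We choose a relaxation $S_\nu$ for $A(u^{(\nu)})$ and perform $m_\nu$ sweeps:

$$v_0=u^{(\nu)},\qquad v_{k+1}=v_k-S_\nu\big[F_\nu(v_{k'})+F_\nu'(v_0)(v_k-v_{k'})\big],\qquad u^{(\nu+1)}=v_{m_\nu}.\tag{4}$$

The indices $0\le k'\le k$ are arbitrary. If $k'$ is the index at which the current Newton step began, (4) is the simplified Newton method with a linear inner iteration.

To obtain the usual solvers, form $H$ from $F'_\nu(v_0)=A_\Omega+G'(v_0)$ by deleting some off-diagonal entries, and fix $\alpha>0$ independent of $h$. Then $H+\alpha I$ is a strictly diagonally dominant M-matrix, and its inverse $S$ dominates the inverse of its diagonal. Moreover,

$$I-S(A_\Omega+\rho I)=S\big(H-A_\Omega+(\alpha-\rho)I\big).$$

Hence $S$ is a relaxation with $\rho=\min\{\alpha,(2d\sigma_{\max}+\alpha+1)^{-1}\}$ whenever $G'(v_0)\le I$. This covers damped point and line Jacobi and Gauss–Seidel sweeps in any ordering.

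Convex combinations of relaxations are relaxations. This covers the Arithmetic Mean method ([18]),

$$S=\tfrac12\big[(H_1+\alpha I)^{-1}+(H_2+\alpha I)^{-1}\big].\tag{5}$$

Here $H_1$ keeps the couplings within the groups of grid lines (or planes) $(1,2),(3,4),\dots$, and $H_2$ keeps those within $(1),(2,3),\dots$.

The letters $c,C$ denote positive constants. They may depend on $d$, $\rho$, the bounds in (i)–(iv) and the bounds assumed in each statement. They never depend on $h$ or on the number of sweeps.

## 3 Estimates for the inner iteration

Let $S$ be a relaxation for $A$. One linear sweep is

$$Pw=w-SAw\ \text{ in }\Omega,\qquad Pw=w\ \text{ outside }\Omega .$$

With $S_k=\sum_{i<k}P^iS$ we have

$$w=P^kw+S_kAw.\tag{6}$$

We first remove the boundary. Repeat the coefficients on $\mathcal E$ with period $N+1$, and give the remaining edges the value $\sigma_{\min}$. This defines $\tilde A$ on $\mathbb Z^d$. Let $\tilde S$ act as $S$ on each translate of $\Omega$ and as $\rho I$ elsewhere. Then $Q=I-\tilde S\tilde A$ is a stochastic matrix with $Q\ge\rho\tilde S$. The matrix $P$ describes the Markov chain $Q$ stopped on leaving $\Omega$.

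The next lemma follows the method of Nash [14], with Davies' exponential weights (see [5]). Reversible chains are treated in [2], and a class of nonreversible chains in [3]. The point here is that Definition 1 alone provides a bounded invariant measure and controls the nonsymmetric part.

**Lemma 1.** For $k\ge1$ and every fixed $b\ge1$,

$$Q^k(x,y)\le Ck^{-d/2}\exp(-c|x-y|/\sqrt k),\tag{7}$$

$$Q^k(x,y)\ge c_bk^{-d/2}\qquad\text{if }|x-y|\le\min\{k,b\sqrt k\}.\tag{8}$$

**Proof.** *Structure of $Q$.* The row $\eta=\tilde S(x,\cdot)$ satisfies $Q(x,\cdot)=\delta_x-\tilde A\eta\ge\rho\eta$. Thus

$$\sum_{z\sim y}a_{yz}\eta(z)\le Q(x,y)+2d\sigma_{\max}\eta(y),$$

and therefore

$$\tilde S(x,z)\le CQ(x,y)\qquad\text{if }|y-z|\le1.\tag{9}$$

In particular, $Q(x,y)\ge c$ for $|x-y|\le1$.

We also have $\eta\le1/\rho$, and $\eta(y)\le\theta\max_{z\sim y}\eta(z)$ for $y\ne x$, where $\theta=2d\sigma_{\max}/(2d\sigma_{\max}+\rho)$. Hence the entries of $\tilde S$ and $Q$ are at most $C\exp(-c|x-y|)$.

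The chain on the period torus has a stationary measure. Let $\pi$ be its periodic extension. Since $\pi\tilde S\tilde A=0$, the periodic function $\pi\tilde S$ is constant, and we normalize it to be $1$. Then $\pi\le1/\rho$ and $\pi=\pi Q\ge\rho$.

Write $\langle w,z\rangle=\sum\pi wz$, with norm $\|\cdot\|$, and $|\nabla w|(x)=\max_{y\sim x}|w(y)-w(x)|$. Let $T$ be either $Q$ or its adjoint $Q^*(x,y)=\pi(y)Q(y,x)/\pi(x)$. Both are stochastic and preserve $\pi$. We have

$$\langle w,(I-Q)z\rangle=\sum_y\bar w(y)\,\tilde Az(y),\qquad \bar w(y)=\sum_x\pi(x)\tilde S(x,y)w(x).$$

The function $\bar w$ is an average of $w$ with exponentially decaying weights. Hence

$$|\nabla\bar w|(y)\le C\sum_x\exp(-c|x-y|)\,|\nabla w|(x).$$

Summation by parts gives

$$|\langle w,(I-T)z\rangle|\le C\sum_{x,y}\exp(-c|x-y|)\,|\nabla w|(x)\,|\nabla z|(y).$$

Consequently, if $\psi>0$ and $|\nabla\log\psi|\le\vartheta\le\vartheta_0$, with $\vartheta_0$ a small constant, then

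$$|\langle\psi,(I-T)w\rangle|\le C\vartheta\langle\psi,|\nabla w|\rangle.\tag{10}$$

This holds when $w$ has finite support, and also when $w$ is bounded and $\psi$ is summable.

*Upper bound.* Since $T(x,y)\ge c$ for $|x-y|\le1$, we have $(Tw)^2\le T(w^2)-c|\nabla w|^2$. Apply (10) to $w^2$ and use Young's inequality, decreasing $\vartheta_0$ if necessary. For finitely supported $w$ this gives

$$\langle\psi,(Tw)^2\rangle\le(1+C\vartheta^2)\langle\psi,w^2\rangle-c\langle\psi,|\nabla w|^2\rangle.\tag{11}$$

The functions $w_k=T^k\delta_y$ have constant mass $\langle1,w_k\rangle=\pi(y)$. Take $\psi=1$, $\vartheta=0$, and use Nash's inequality on $\mathbb Z^d$,

$$\|w\|_2^{2+4/d}\le C\|\nabla w\|_2^2\|w\|_1^{4/d}.$$

We obtain $\|w_{k+1}\|^2\le\|w_k\|^2-c\|w_k\|^{2+4/d}$, whence $\|w_k\|\le C(1+k)^{-d/4}$.

Let $E_k(r)$ be the norm of the part of $w_k$ outside $B(y,r)$. For $j<k$, split $w_j$ along this ball. Apply (11) to the inner part, with $\log\psi=\vartheta_0k^{-1/2}(|\cdot-y|-r)^+$. This yields

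$$E_k(r+r')\le E_j(r)+C(1+j)^{-d/4}\exp(-cr'/\sqrt k).$$

Iterate along the times $\lfloor2^{-i}k\rfloor$, with increments $c2^{-i/4}r$ whose sum is at most $r$. Since $E_0=0$, for $r\ge\sqrt k$ we get

$$E_k(r)\le Ck^{-d/4}\sum_{i\ge0}2^{id/4}\exp(-c2^{i/4}r/\sqrt k)\le Ck^{-d/4}\exp(-cr/\sqrt k).$$

For smaller $r$ the final bound is already known. Now write $Q^k(x,y)=\sum_zQ^{k-j}(x,z)Q^j(z,y)$ with $j=\lfloor k/2\rfloor$. Every $z$ is at distance at least $|x-y|/2$ from $x$ or from $y$. The Cauchy–Schwarz inequality gives (7) for $k\ge2$; the case $k=1$ was shown above.

*Lower bound.* For bounded $k$, (8) follows from (9). Let $k$ be large and $r=\sqrt k$. In this part the constants may depend on $b$. Let $\mu$ be the probability measure proportional to $\pi\exp(-|\cdot-x|/r)$. It is comparable with a product of two-sided geometric distributions. Summing differences in one coordinate at a time gives

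$$\int\Big|w-\int w\,d\mu\Big|\,d\mu\le Cr\int|\nabla w|\,d\mu.\tag{12}$$

Let $p_j$ be either $r^dQ^j\delta_y$ or $r^d(Q^*)^j\delta_x$, for $k/4\le j\le k$. By (7) and conservation of mass, $p_j\le C$ and $\mu\{p_j\ge c\}\ge c$. For a large constant $n$, to be fixed, put

$$z_j=\log(p_j+\exp(-n)),\qquad I_j=-\int z_j\,d\mu\le n .$$

Then (12) gives $\int|\nabla z_j|\,d\mu\ge c(I_j-C)/r$.

Separate from each row of $T$ two equal masses, one on the diagonal and one at a neighbour. Concavity of the logarithm gives, for $0\le\epsilon\le1$,

$$z_{j+1}\ge Tz_j+c\log\cosh(|\nabla z_j|/2)\ge Tz_j+c(\epsilon|\nabla z_j|-\epsilon^2).$$

Choose $\epsilon=\sqrt n/r$, integrate, and use (10) with $\vartheta=1/r$. For large $n$, and $k$ large in terms of $n$,

$$I_{j+1}\le(1-c\sqrt n/k)I_j+Cn/k .$$

Thus $I_j\le n\exp(-c\sqrt n)+C\sqrt n\le n/4$ for $\lfloor k/2\rfloor\le j\le k$.

Let $p$ and $p^*$ be the two functions above, at the times $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$. By Jensen's inequality,

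$$\int(p+\exp(-n))(p^*+\exp(-n))\,d\mu\ge\exp(-n/2).$$

Therefore

$$Cr^dQ^k(x,y)\ge\int pp^*d\mu\ge\exp(-n/2)-C\exp(-n).$$

Fixing $n$ large proves (8). ♯

By (7) and the strong Markov property at the first exit from a ball, the chain $X_i$ started at $x$ satisfies

$$\Pr\Big(\max_{i\le k}|X_i-x|>r\Big)\le C\exp(-cr/\sqrt k).\tag{13}$$

**Lemma 2.** Let $0\le e\le M_0$, with $e=1$ outside $\Omega$. For $k,m\ge1$, $\ell\ge3$ and $0\le r\le\sqrt{2m}$,

$$P^ke(x)\ge c\,[e]_{x,\sqrt k},\tag{14}$$

$$P^me(x)\le C\ell^d[P^me]_{x,r}+C\exp(-c\ell).\tag{15}$$

**Proof.** On paths that leave $\Omega$, the stopped chain gives the value $1$ and the free chain gives at most $M_0$. Hence $P^ke\ge Q^ke/M_0$, and (8) gives (14).

Inequality (15) is trivial if $r\le\ell$. It also holds if $B(x,r/2)\not\subset\Omega$, since then $P^me=1$ on a fixed fraction of $B(x,r)$.

Otherwise let $k=\lceil r^2/\ell^2\rceil$, so that $k\le m$ and $\sqrt k\le r/2$. Put $w=P^{m-k}e$. By (7) and (13),

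$$P^me(x)\le C\ell^dr^{-d}\sum_{B(x,r/2)}w+C\exp(-c\ell).$$

Summing (14) for $w$ over $B(x,r)$ gives $\sum_{B(x,r/2)}w\le C\sum_{B(x,r)}P^me$. ♯

The following Morrey condition replaces a bound on difference quotients.

**Definition 2.** Nonnegative weights $b_{xy}$ on $\mathcal E$ have **Property M** with exponent $\gamma\in(0,1]$ if, for all $z$ and all $r\ge1$,

$$\sum_{xy\in\mathcal E,\ x,y\in B(z,r)}b_{xy}^2\le Cr^{d-2}(hr)^{2\gamma}.$$

It implies $b_{xy}\le Ch^\gamma$ and $\sum_{\mathcal E}b_{xy}^2\le Ch^{2-d}$. The weights $b_{xy}=h$ have Property M with every exponent.

We shall use Caccioppoli's identity. For finitely supported $\zeta$, with edge sums taken once over each edge,

$$\sum_{xy} a_{xy}\big((\zeta w)(x)-(\zeta w)(y)\big)^2=\sum_x\zeta^2w\,\tilde Aw+\sum_{xy} a_{xy}w(x)w(y)(\zeta(x)-\zeta(y))^2.\tag{16}$$

**Lemma 3.** Let $b$ have Property M with exponent $\gamma$. Let $e\ge0$, and let $q$ be a flux with $|q_{xy}|\le b_{xy}(e(x)+e(y))$. Then

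$$|SDq|\le Ch^\gamma Pe,\tag{17}$$

$$|S_kDq(x)|\le C(h\sqrt k)^\gamma\sup_y\,e(y)\exp(-c|x-y|/\sqrt k).\tag{18}$$

**Proof.** Inequality (17) follows from (9) and $b\le Ch^\gamma$.

For (18), fix $x\in\Omega$ and let $\eta=S_k(x,\cdot)\ge0$, extended by zero. From $S_kA_\Omega\le I$ we get $\tilde A\eta\le\delta_x$. From $\tilde S\le Q/\rho$ we get $\eta\le\rho^{-1}\sum_{i=1}^kQ^i(x,\cdot)$.

For $r=1,2,4,\dots$, let $\mathcal E_r$ consist of the edges of $\mathcal E$ whose distance from $x$ lies in $[r-1,2r-1)$. Then

$$\Big(\sum_{\mathcal E_r}(\eta(y)-\eta(z))^2\Big)^{1/2}\le Cr^{d/2-1}\sum_{i=1}^ki^{-d/2}\exp(-cr/\sqrt i).$$

For bounded $r$ this follows directly from (7). For larger $r$, use also (16) with a cutoff vanishing on $B(x,r/2)$.

Now $S_kDq(x)=\sum_{\mathcal E}(\eta(y)-\eta(z))q_{yz}$. Apply the Cauchy–Schwarz inequality and Property M on each $\mathcal E_r$. If the constant $c$ in (18) is small enough, the result is at most the supremum in (18) times

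$$Ch^\gamma\sum_{i=1}^ki^{-d/2}\sum_r r^{d-2+\gamma}\exp(-cr/\sqrt i)\le Ch^\gamma\sum_{i=1}^ki^{\gamma/2-1}\le C(h\sqrt k)^\gamma.\qquad ♯$$

## 4 Monotonicity of the inverse of the mapping F

In this section, $P$ and $S_k$ refer to the relaxation $S=\rho I$. The first lemma is a discrete De Giorgi–Nash estimate, proved here in the form we need.

**Lemma 4.** Let $Av=p+Dq$ in $\Omega$, with $|p|\le Ch^2$ and $|q|\le Ch$. Suppose that outside $\Omega$ the function $v$ equals $\phi(hx)$, where $\phi$ is bounded and Lipschitz. Then $|v|\le C$, and the weights $|v(x)-v(y)|$ have Property M with an exponent $\gamma\in(0,1)$ depending only on $d,\rho,\sigma_{\min},\sigma_{\max}$.

**Proof.** By (6), and by (18) with exponent $1$,

$$|v-P^kv|\le C(kh^2+h\sqrt k).\tag{19}$$

If $k$ is a large multiple of $h^{-2}$, (7) shows that the chain is still in $\Omega$ with probability at most $1/2$. Hence $\|v\|_\infty\le\frac12\|v\|_\infty+C$.

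For integers $r$, let $\omega(r)=\sup_{|x-y|\le r}|v(x)-v(y)|$. Then $\omega(nr)\le n\omega(r)$. Take $|x-y|\le r$ with $r_0\le r\le1/h$, where $r_0$ is a large constant. Let $X,Y$ be the positions at time $k=r^2$ of the stopped chains started at $x,y$.

They can be coupled so that, with probability at least a constant $\delta>0$, either $X=Y$ or both lie outside $\Omega$. Indeed, by (8) the laws of the free chains have a common part of mass $\delta_1>0$. If $\operatorname{dist}(x,\mathbb Z^d\setminus\Omega)>br$, with $b$ a large constant, then by (13) each chain is stopped with probability at most $\delta_1/4$. In the opposite case, (8) shows that each chain leaves $\Omega$ with probability bounded below.

On this event, $|v(X)-v(Y)|\le Ch|X-Y|$. By (13) and the subadditivity of $\omega$, the event $|X-Y|>nr$ contributes at most $\frac\delta2\omega(nr)$ to the expectation of $|v(X)-v(Y)|$, if $n$ is a large fixed integer. Together with (19), this gives

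$$\omega(r)\le(1-\delta/2)\,\omega(nr)+Chr .$$

Iteration yields $\omega(r)\le C(hr)^\gamma$, where $\gamma\in(0,1)$ satisfies $n^\gamma(1-\delta/2)<1$.

For $1\le r\le1/h$, apply (16) with a cutoff equal to $1$ on $B(z,r)$ and supported in $B(z,2r)$. Take $w=v-v(z)$ if the latter ball lies in $\Omega$, and $w=v-\phi(h\,\cdot)$ otherwise. In both cases $\zeta w$ vanishes outside $\Omega$, and $|w|\le C(hr)^\gamma$ on $B(z,2r+1)$. Young's inequality bounds the sum in Definition 2 by $Cr^{d-2}(hr)^{2\gamma}+Cr^dh^2$, as required. Larger radii follow by covering $\mathcal E$ with a bounded number of balls of radius $1/h$. ♯

For real $t$, consider the perturbed system

$$F(U)=h^2t\ \text{ in }\Omega,\qquad U(x)=\varphi(hx)+t\ \text{ outside }\Omega.\tag{20}$$

As in [6], we compare two grid functions $U,u$ by the identity

$$A(U)U+hDf(U)=A(u)U+hDf(u)+Dq,\tag{21}$$

where

$$q_{xy}=(\sigma_{xy}(U)-\sigma_{xy}(u))(U(x)-U(y))+h(f_{xy}(U)-f_{xy}(u)).$$

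If $U$ and $u$ take values in a fixed interval, (ii) gives

$$|q_{xy}|\le b_{xy}\big(|U-u|(x)+|U-u|(y)\big),\qquad b_{xy}=C(|U(x)-U(y)|+h).\tag{22}$$

No difference of $u$ occurs in $b$.

The comparison part of the next lemma is of the type proved for finite elements in [1] and [17]. The logarithmic estimate is familiar for noncoercive problems (see [4]).

**Lemma 5.** For every $K>0$ there are $t_0,K_0,M\ge1$ and $h_0>0$ such that, for $h\le h_0$, the following hold.

- (a) For $|t|\le t_0$, system (20) has exactly one solution $U_t$. It satisfies $|U_t|\le K_0$, and its weights (22) have Property M, uniformly in $t$.
- (b) $U_{t_0}\ge K+1$ and $U_{-t_0}\le-K-1$.
- (c) $0\le U_t-U_{t'}\le M(t-t')$ for $-t_0\le t'\le t\le t_0$.

**Proof.** Freeze $\sigma$ and $f$ at an arbitrary grid function $u$, and write $A=A(u)$. The frozen version of (20) is strongly monotone, so it has a unique solution $U$, continuous in $u$.

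Let $z$ solve the same system with $G(U)$ replaced by $G(0)$. Lemma 4 bounds $z$ independently of $u$ and $h$. On the set where $U-z>\|z\|_\infty$ we have $U>0$, and hence $A(U-z)\le0$. By the maximum principle this set is empty. Arguing likewise from below, $|U|\le2\|z\|_\infty$.

Brouwer's theorem now gives a solution of (20). Every solution obeys the same bound, uniformly for bounded $t$. Lemma 4 then gives Property M.

For (b), let $U$ solve (20), and let $A(U)z=-hDf(U)$ with $z=0$ outside $\Omega$. By (i) and Lemma 4, $|z|\le C_0$, independently of $t$. The function $V=U-z$ satisfies $A(U)V=h^2t-G(U)$. At an interior minimum of $V$ below $K+1+C_0$ we would have

$$t\le g(hx,K+1+2C_0)-s(hx).$$

This is false for large $t$, and for large $t$ also $V\ge K+1+C_0$ outside $\Omega$. Negative $t$ is treated in the same way. This fixes $t_0$, and then $K_0$.

Let $U,U'$ solve (20) for $t\ge t'$, and put $w=U-U'$ and $A=A(U')$. By (21),

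$$Aw+Dq+\kappa w=h^2(t-t'),\tag{23}$$

with a function $\kappa\ge0$. By (22), the total flux can be written as

$$j_{xy}=a_{xy}(w(x)-w(y))+q_{xy}=p_{xy}w(x)-p_{yx}w(y),\qquad|p_{xy}-a_{xy}|\le b_{xy}.$$

For small $h$ we have $p_{xy}\ge\sigma_{\min}/2$. The matrix of (23) then has nonpositive off-diagonal entries and is irreducibly diagonally dominant by columns. Its inverse is therefore nonnegative ([20]). Thus $w\ge0$, and $w=0$ if $t=t'$.

For $t>t'$, divide $w$, $q$ and $j$ by $t-t'$, so that $w=1$ outside $\Omega$. Put $W=\max\{w,1\}$ and test (23) with $\zeta=1-1/W$. This gives

$$\sum_{\mathcal E}j_{xy}(\zeta(x)-\zeta(y))\le h^{2-d}.$$

If $W(x)>W(y)$, then

$$j_{xy}\ge p_{xy}W(x)-p_{yx}W(y)\ge c(W(x)-W(y))-2b_{xy}W(y).$$

With $l_{xy}=|\log W(x)-\log W(y)|$, it follows that

$$j_{xy}(\zeta(x)-\zeta(y))\ge c\,l_{xy}^2-2b_{xy}l_{xy}.$$

Hence $\sum l_{xy}^2\le Ch^{2-d}$. Poincaré's inequality gives $h^d\sum_\Omega(\log W)^2\le C$. For every $n>1$, therefore,

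$$h^d\sum_\Omega w\le n+C\|w\|_\infty/(\log n)^2.\tag{24}$$

On the other hand, (6), (7), (18) and (23) give

$$w\le1+Ck^{-d/2}\sum_\Omega w+Ckh^2+C(h\sqrt k)^\gamma\|w\|_\infty .$$

Choose $kh^2$ comparable with a small fixed constant, so that the last term can be absorbed. Then $\|w\|_\infty\le C+Ch^d\sum_\Omega w$. Inserting (24) with $n$ large proves (c). ♯

## 5 Convergence of the truncated iteration

Fix $K$ and the family $U_t$ of Lemma 5. The unique solution of (3) is $u^*=U_0$. For an integer $m\ge1$, write

$$\tau=mh^2,\qquad\ell=(\log\tau)^2 .$$

**Definition 3.** Let $0<t\le t_0$. A grid function $u$ with the boundary values in (3) is **$(t,m)$-enclosed** if both gaps

$$e=(U_t-u)/t\qquad\text{and}\qquad e=(u-U_{-t})/t$$

satisfy

$$0\le e(x)\le\ell^{d+1}[e]_{x,r}\qquad\text{for all }x\text{ and }0\le r\le\sqrt m.\tag{25}$$

**Lemma 6.** There is $\tau_0>0$ with the following property. Let $mh^2\le\tau_0$, let $u$ be $(t,m)$-enclosed, and let $v_m$ result from $m$ sweeps (4) with $v_0=u$. Then $v_m$ is $(t',m')$-enclosed for all $1\le m'\le2m$, where

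$$t'=(1-\lambda\tau)t,\qquad\lambda=\rho/(8M).$$

**Proof.** We treat the upper gap $e$. The lower gap is obtained by replacing $t$ with $-t$. Both gaps are nonnegative, so Lemma 5 gives $e\le2M$ and $|u|\le K_0$. Outside $\Omega$ we have $e=1$. We take $\tau_0\le h_0^2$, and so small that every term $\exp(-c\ell)$ below is at most $\tau$.

Let $P$ and $S_k$ belong to $A(u)$ and the chosen relaxation. Put $e_k=(U_t-v_k)/t$. From (4), (20) and (21),

$$e_{k+1}=Pe_k+S(h^2\mathbf 1-Dq+\chi_k),$$

where $|q_{xy}|\le b_{xy}(e(x)+e(y))$ and

$$t\chi_k=G(v_{k'})-G(U_t)+G'(u)(v_k-v_{k'}).$$

Consequently,

$$e_k=P^ke+h^2S_k\mathbf 1-S_kDq+\sum_{i<k}P^{k-1-i}S\chi_i.\tag{26}$$

We show that the last two terms are small, at every point, relative to

$$Y_k=P^ke+\tau .$$

*The lagging term.* By (25) and (14),

$$e(y)\le C\ell^{d+1}P^je(x)\qquad\text{for }0\le j\le m,\quad|y-x|\le\sqrt j/2.\tag{27}$$

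In particular,

$$P^ie\le C\ell^{d+1}P^ke\qquad\text{for }0\le i\le k\le m.\tag{28}$$

Given $1\le k\le m$, define $j_0=k$, $n_i=\lceil j_i/\ell^2\rceil$ and $j_{i+1}=j_i-n_i$, until zero is reached. Then

$$S_k=\sum_iP^{k-j_i}S_{n_i}.$$

For each pair $(j,n)=(j_i,n_i)$ we claim that

$$|S_nDq|\le C\ell^{d+1}(h\sqrt j)^\gamma(P^je+\tau).$$

If $j\le\ell^2$, then $n=1$, and the claim follows from (17) and (28). If $j>\ell^2$, then $n\le2j/\ell^2$, and we use (18). The points with $|y-x|\le\sqrt j/2$ are covered by (27). The others contribute at most $2M\exp(-c\ell)$ to the supremum. This proves the claim.

Now apply $P^{k-j}$ and sum. Each interval $[J,2J)$ contains at most $\ell^2+1$ of the numbers $j_i$. Hence

$$|S_kDq|\le C\ell^{d+3}\tau^{\gamma/2}\,Y_k.\tag{29}$$

*The reaction term.* We prove by induction on $k\le m$ that

$$|e_k-P^ke-h^2S_k\mathbf 1|\le\tau^{\gamma/4}Y_k.\tag{30}$$

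This is clear for $k=0$. Suppose it holds for all indices $i<k$. Since $S\le P/\rho$, we have $h^2S_i\mathbf 1\le\tau/\rho$. Thus $|e_i|\le CY_i$, and $|v_i|\le K_0+(2M+1)t_0$ for small $\tau_0$. By (iii),

$$|\chi_i|\le Ch^2(Y_i+Y_{i'}).$$

By (28), the last sum in (26) is then bounded in modulus by

$$Ch^2\sum_{i<k}P^{k-i}(Y_i+Y_{i'})\le C\tau\ell^{d+1}Y_k .$$

Together with (29), this proves (30) if $\tau_0$ is small.

*The new enclosure.* Let $p(x)$ be the probability that the stopped chain lies outside $\Omega$ at time $m$. Then $P^me\ge p$. Since $S\ge\rho I$, also $h^2S_m\mathbf 1\ge\rho\tau(1-p)$. Hence

$$P^me+h^2S_m\mathbf 1\ge\max\{P^me,\rho\tau\}\ge\tfrac\rho2Y_m .$$

By (30), $\frac\rho4Y_m\le e_m\le CY_m$. Lemma 5(c) gives $0\le(U_t-U_{t'})/t\le\rho\tau/8$. The new gap $e'=(U_{t'}-v_m)/t'$ therefore satisfies

$$\tfrac\rho8Y_m\le e'\le CY_m .$$

By (15), $Y_m(x)\le C\ell^d[Y_m]_{x,r}$ for $r\le\sqrt{2m}$. The same inequality then holds for $e'$, with another constant.

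Finally, $m'\le2m$ implies $\ell'=(\log(m'h^2))^2\ge\ell/2$. Thus $C\ell^d\le(\ell')^{d+1}$ for small $\tau_0$, and (25) holds for $e'$ and $m'$. ♯

**Theorem 1.** Assume (i)–(iv), fix $\rho$, and let $K>0$ be arbitrary. There are positive constants $\tau_0,\lambda,C$, depending only on $d,\rho,K$ and the bounds in (i)–(iv), such that the following holds whenever $h^2\le\tau_0$.

System (3) has a unique solution $u^*$. Let $u^{(0)}$ have the boundary values in (3), with $|u^{(0)}|\le K$ in $\Omega$. Let $u^{(\nu)}$ be generated by (4), with arbitrary relaxations $S_\nu$ for $A(u^{(\nu)})$ and with

$$1\le m_\nu\le\tau_0h^{-2},\qquad m_{\nu+1}\le2m_\nu.\tag{31}$$

Then

$$\|u^{(\nu)}-u^*\|_\infty\le C\exp\Big(-\lambda h^2\sum_{i<\nu}m_i\Big).$$

In particular, this holds for the simplified Newton–Arithmetic Mean inner solver (5), with any fixed $\alpha>0$.

**Proof.** By Lemma 5(b) and (c), both gaps of $u^{(0)}$ at the level $t_0$ lie between $1/t_0$ and $2M$. Thus $u^{(0)}$ is $(t_0,m_0)$-enclosed if $\tau_0$ is small.

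By Lemma 6 and induction, $u^{(\nu)}$ is $(t_\nu,m_\nu)$-enclosed, where $t_{\nu+1}=(1-\lambda m_\nu h^2)t_\nu$. Hence

$$U_{-t_\nu}\le u^{(\nu)}\le U_{t_\nu},$$

and Lemma 5(c) gives $\|u^{(\nu)}-u^*\|_\infty\le Mt_\nu$.

The induction also gives $|u^{(\nu)}|\le K_0$. Thus $G'(u^{(\nu)})\le Ch^2I\le I$, and (5) is a relaxation at every step. ♯

**Remark.** With $m_\nu=\lfloor\tau_0h^{-2}\rfloor$, an error $\varepsilon$ is reached after $O(\log(1/\varepsilon))$ evaluations of the matrix, independently of $h$. A constant choice $m_\nu=m(h)=o(h^{-2})$ works on all sufficiently fine meshes and requires no knowledge of $\tau_0$. A residual test such as that of [6] may be retained, subject to (31).

In all cases, $O(h^{-2}\log(1/\varepsilon))$ sweeps suffice. This order is already needed for Poisson's equation. There $A_\Omega$ has a positive eigenvector $w$ with eigenvalue $\mu\le d\pi^2h^2$. Since

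$$Pw=w-\mu Sw\ge w-(\mu/\rho)Pw,$$

an initial error $w$ is still at least $(1+\mu/\rho)^{-n}w$ after $n$ sweeps.

The constants $\tau_0$ and $\lambda$ are not explicit and deteriorate as the data grow. The theorem does not cover undamped or over-relaxed sweeps in general, nor Krylov or multigrid solvers.

## 6 An example with too many sweeps

For $0<\epsilon<1$, $c_g\ge0$ and $\kappa>0$, consider (2) with

$$\sigma=1+\epsilon\sin\frac{\kappa(u-\xi_1)}{\epsilon},\qquad f=0,\qquad g=c_gu,\qquad s=c_g\xi_1,\qquad\varphi=\xi_1\ \text{ on }\bar R.\tag{32}$$

Conditions (i)–(iv) hold, and $u^*(x)=hx_1$ solves (3).

**Theorem 2.** For any $\epsilon\in(0,1)$, $c_g\ge0$ and $\alpha>0$ there are $\kappa,\tau_1,h_1>0$ with the following property. Let $h\le h_1$. Apply (4)–(5) to (32) with a fixed number $m\ge\tau_1h^{-2}$ of sweeps, or solve each lagged system exactly. Then the sequence $u^{(\nu)}$ fails to converge for Lebesgue almost every starting vector.

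**Proof.** Put $L(u)=A(u)_\Omega+c_gh^2I$ and $E(u)=I-S(u)L(u)\ge0$. Since $g$ is linear, an outer step is the real analytic map

$$\Phi(u)=u-(I-E(u)^m)L(u)^{-1}F(u).$$

Exact solution corresponds to $m=\infty$, with $E^m=0$.

If $w>0$ is the first eigenvector of $L(u)$, with eigenvalue $\mu$, then $E(u)w\le(1-\rho\mu)w$. Thus $E(u)$ has spectral radius at most $1-\rho\mu<1$. Fixed points of $\Phi$ are therefore solutions of (3). For small $h$, the only possible limit is $u^*$, by Lemma 5.

Write $L,E$ for the matrices at $u^*$, where $\sigma=1$. They do not depend on $\kappa$. We use the inner product $v^TLw$. In it $E$ is self-adjoint, and $\|E\|\le1-\rho h^2$. Differentiation gives

$$\Phi'(u^*)=E^m+\kappa h(I-E^m)L^{-1}\Delta_1,$$

where $\Delta_1$ is the undivided forward difference in the first direction.

Write $\Delta_1=\delta_1-\frac12J$, where $\delta_1$ is the skew-symmetric centered difference and $J$ is the negative second difference. As quadratic forms, $0\le J\le L$. The matrix $W=hL^{-1}\delta_1$ is skew-adjoint and satisfies $\|Ww\|_L\le h\|w\|_2\le\|w\|_L$. Hence

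$$\|\Phi'(u^*)-\kappa W\|\le\kappa h/2+(1+2\kappa)\exp(-\rho mh^2).\tag{33}$$

The $n$-th eigenvalue of $L$ is at least $ch^2n^{2/d}$, so the $n$-th singular value of $W$ is at most $Cn^{-1/d}$. Also, $\|W\|\ge c_0>0$ for small $h$. To see this, test with the grid restrictions of two fixed functions $v,w\in C_c^\infty(R)$ with $\int v\,\partial_1w\ne0$.

Take $\kappa\ge3/c_0$. The normal matrix $\kappa W$ has an eigenvalue of modulus at least $3$. It has at most $n_0$ eigenvalues of modulus at least $1$, with $n_0$ independent of $h$. Some circle about the origin, with radius in $(1,3)$, is therefore at distance at least $1/(n_0+1)$ from its spectrum.

Choose $h_1$ and $\tau_1$ so that (33) is smaller than this distance. No eigenvalue crosses the circle along the segment from $\kappa W$ to $\Phi'(u^*)$. Thus $\Phi'(u^*)$ has an eigenvalue of modulus greater than $1$.

We conclude by an argument used for gradient descent in [10]. The matrix $\Delta_1$ is triangular and invertible, so $\det\Phi'(u^*)$ is a nonzero polynomial in $\kappa$. We choose $\kappa$ above outside the countable set of its roots, taken over all $h$ and all $m\le\infty$. Then $\Phi$ is a local diffeomorphism at $u^*$. By analyticity it is also one outside a null set, so preimages of null sets under $\Phi$ are null.

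By the center-stable manifold theorem ([19, Theorem III.7]), the points whose orbits remain in a small neighbourhood of $u^*$ lie in a $C^1$ manifold. Its codimension is the number of eigenvalues of $\Phi'(u^*)$ outside the closed unit disc, which is positive. Every orbit converging to $u^*$ eventually enters this manifold. The starting vectors of such orbits therefore form a null set. ♯

Both theorems apply to (32). On all fine meshes, the iteration with $m\le\tau_0h^{-2}$ sweeps per step converges from every starting vector in a prescribed bounded set. With $m\ge\tau_1h^{-2}$ sweeps it fails from almost every one.
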